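\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Root}{Root}

\begin{document}

\title{Bond chaos and free energy correlations at polynomially small bond distance in the Sherrington--Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aspelmeier's exact relation writes the variance of the Sherrington--Kirkpatrick free energy as an integral of overlaps between two systems whose bonds are a distance $\epsilon$ apart. We determine the order of the integrands for $N^{-1/12}\le\epsilon\le1/\log N$, for Gaussian bonds in zero field at any fixed temperature below the critical one. The mean square overlap is of order $1/(N\epsilon^4)$, rather than the predicted $1/(N\epsilon^3)$, and the covariance of the two free energies is of order $\epsilon^{-2}$. Both laws also hold for ground states. At positive temperature the $4$-replica overlap is of order $1/(N^2\epsilon^6)$, and the free energies decorrelate whenever $\epsilon\gg N^{-1/9}$. Ground state energies decorrelate whenever $\epsilon\gg N^{-1/10}$.
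\end{abstract}

\section{Introduction}

The ground state energy of the Sherrington--Kirkpatrick model is an extreme value of strongly correlated Gaussian variables. The width $N^\mu$ of its distribution, and that of the free energy in the spin glass phase, were long in dispute. Aspelmeier \cite{Asp} expressed the variance of the free energy exactly as an integral, over a bond distance $\epsilon$, of $2$- and $4$-replica overlaps between two systems. Inserting a replica calculation of bond chaos \cite{AspChaos}, he obtained $\mu\le\frac14$. That calculation gives a mean square overlap of order $1/(N\epsilon^3)$ for $N^{-1/5}\ll\epsilon\ll1$. The $4$-replica term was left open.

The variance is now well understood. Chatterjee \cite{Cha} proved that it is $O(N/\log N)$. Aronow and Lopatto \cite{AL} placed it between the orders $N^{4/15}$ and $N^{7/15}$ in the spin glass phase, including zero temperature. A preprint of OpenAI \cite{OAI} shows that, at each positive temperature below the critical one, it is asymptotic to a positive multiple of $N^{1/3}$. Thus $\mu=\frac16$ there.

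Less is known about the other side of the relation. Chaos was proved in \cite{Cha}, with a bound $CN^{-c\epsilon^2}$ on the mean square overlap, and for ground states in \cite{CHL}. The variance bounds and convexity improve this to $CN^{-2/3}\epsilon^{-2}$ at positive temperature and $CN^{-8/15}\epsilon^{-2}$ at zero temperature. These bounds do not identify the order of the overlap, and they do not show that the two free energies decorrelate.

In this paper we find the order of both integrands in a window of vanishing bond distances. Let $J_{ij},J'_{ij}$, $i<j$, be independent standard Gaussian variables, and put
\[
J^\epsilon=\frac{J+\epsilon J'}{\sqrt{1+\epsilon^2}},\qquad
F_\epsilon=\frac1\beta\log\sum_{\sigma\in\{\pm1\}^N}
\exp\Big(\frac\beta{\sqrt N}\sum_{i<j}J^\epsilon_{ij}\sigma_i\sigma_j\Big).
\]
Up to sign, $F_\epsilon$ is the free energy. As in \cite{Asp}, replicas $1,2$ have bonds $J$, replicas $3,4$ have bonds $J^\epsilon$, and $q_{ab}=\sigma^a\cdot\sigma^b/N$. The thermal average is $\langle\cdot\rangle$ and the disorder average is $\E$. The case $\beta=\infty$ is defined by taking the limit at fixed $N$.

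\begin{theorem}\label{main}
Fix $\beta\in(1,\infty]$. There are $c,C>0$ such that the following holds for all large $N$.

\emph{(a)} For $0<\epsilon\le1$,
\begin{align*}
N\,\E\langle q_{13}^2\rangle&\le C\big(\epsilon^{-4}+\epsilon^{-3}\log N+N^{-1/3}\epsilon^{-8}\big),\\
\Cov(F_0,F_\epsilon)&\le C\big(\epsilon^{-2}+\epsilon^{-1}\log N+N^{-1/3}\epsilon^{-6}\big).
\end{align*}

\emph{(b)} For $CN^{-1/10}\le\epsilon\le c$, we have $\Cov(F_0,F_\epsilon)\ge c\,\epsilon^{-2}$.

\emph{(c)} Uniformly for $N^{-1/12}\le\epsilon\le1/\log N$,
\[
\Cov(F_0,F_\epsilon)\asymp\frac1{\epsilon^2},\qquad
\E\langle q_{13}^2\rangle\asymp\frac1{N\epsilon^4},
\]
and, if $\beta<\infty$,
\[
\E\big\langle(q_{13}^2-q_{14}^2)(q_{13}^2-q_{23}^2)\big\rangle\asymp\frac1{N^2\epsilon^6}.
\]
Here $\asymp$ means that the ratio lies between $c$ and $C$.
\end{theorem}

Dividing (a) by the variance lower bounds of \cite{OAI} and \cite{AL}, respectively, gives the next statement.

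\begin{corollary}\label{decor}
Let $\epsilon=\epsilon_N\le1$. The correlation coefficient of $F_0$ and $F_\epsilon$ tends to zero if $1<\beta<\infty$ and $N^{1/9}\epsilon\to\infty$. It also tends to zero if $\beta=\infty$ and $N^{1/10}\epsilon\to\infty$.
\end{corollary}

Both proofs use Guerra's interpolation \cite{Gue}. For the upper bound we couple polynomially many systems. The finite-size error is paid once per system, while overlaps are penalized once per pair. Bounds for constrained systems go back to Talagrand \cite{Tal} and were applied to bond chaos by Chen \cite{Chen}. Versions with many copies appear in \cite{PanVec,HS}. The additional step here is to reveal the overlap matrix gradually along the Ruelle cascade. For the lower bound we push the spectrum of the bond matrix behind a wall and show that $F$ must drop. The resulting exponents agree with the large deviation prediction of Parisi and Rizzo \cite{PR}. Both arguments rely on the finite-size estimates of \cite{AL}.

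Section~\ref{known} collects the results we use. Section~\ref{interp} sets up the two interpolations, and Section~\ref{calc} derives Theorem~\ref{main} from them. Section~\ref{concl} describes what remains open. The stochastic calculus and the integrations by parts are in the appendices.

\section{Below the critical temperature}\label{known}

Put $\rho=(1+\epsilon^2)^{-1/2}$ and $t=1-\rho$, so that $\epsilon^2/4\le t\le\epsilon^2/2$ for $\epsilon\le1$. Write $\Gamma(\rho)=\Cov(F_0,F_\epsilon)$. The Hermite expansion and Gaussian integration by parts give, as in \cite{Cha},
\begin{gather}
\Gamma(\rho)=\sum_{k\ge2}a_k\rho^k\quad(a_k\ge0),\qquad
\Gamma'(\rho)=\tfrac12\big(N\E\langle q_{13}^2\rangle-1\big),\label{G1}\\
\Gamma''(\rho)=\tfrac14\beta^2N^2\,\E\big\langle(q_{13}^2-q_{14}^2)(q_{13}^2-q_{23}^2)\big\rangle\qquad(\beta<\infty).\label{G2}
\end{gather}
In this notation the second exact relation of \cite{Asp} reads
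$\Var F_0=\int_0^1\log(1/\rho)\,(\rho\Gamma''+\Gamma')\,d\rho$.

Let $W$ be a GOE matrix, with $W_{ij}=J_{ij}/\sqrt N$ for $i<j$ and diagonal entries of variance $2/N$. We work with the convex function
\[
\F(W)=\beta^{-1}\log\sum_\sigma e^{\beta\sigma^TW\sigma/2}=F_0+\tfrac12\tr W.
\]
The trace leaves the Gibbs measure and the mean unchanged, and adds $\rho/2$ to $\Gamma$.

For finite $\beta$, a \emph{profile} is a nondecreasing right-continuous function $\gamma:[0,1]\to[0,\beta]$. Its Parisi functional is $\mathcal P(\gamma)=\varphi(0,0)-\frac12\int_0^1u\gamma(u)\,du$, where
\[
\varphi_u+\tfrac12(\varphi_{xx}+\gamma\varphi_x^2)=0,\qquad
\varphi(1,x)=\beta^{-1}\log(2\cosh\beta x).
\]
From now on $\gamma$ is the minimizer and $\varphi$ is its solution. By the Parisi formula \cite{Gue,Tal}, $P:=\lim\E\F/N$ equals $\mathcal P(\gamma)$. We use four further results.

\begin{itemize}
\item[(R1)] For $\beta\in(1,\infty]$ and large $N$, we have $NP-\E\F\le CN^{1/3}$ and $cN^{4/15}\le\Var F_0\le CN^{7/15}$ \cite[Theorems 1.3 and 1.4]{AL}.
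\item[(R2)] For $1<\beta_0\le\beta<\infty$, we have $\varphi_{xx}(0,0)=1$ and $cu\le\gamma(u)\le Cu$ on an interval $[0,T_*]$. The constants $c,C,T_*>0$ depend only on $\beta_0$. See \cite[Section 1.2, Step 4, and Section 7]{AL}, which builds on \cite{Lop}.
\item[(R3)] A square integrable convex function $f$ of a Gaussian vector satisfies $\mathbb P(f\le\E f-y)\le C\exp(-cy^2/\Var f)$ for $y>0$, with absolute constants \cite{PV}.
\item[(R4)] For $0<\eta\le c$, we have $\mathbb P(\lambda_{\max}(W)\le2-\eta)\ge c\exp(-CN^2\eta^3)$ \cite[Theorem 4]{LR}.
\end{itemize}

In the proofs of (a) and (b), $\beta$ is finite and the constants depend only on those in (R1)--(R4). This also covers $\beta=\infty$. Indeed, $\F$ and $NP$ are within $N\beta^{-1}\log2$ of their zero temperature values. At fixed $N$, (R1) therefore holds for all sufficiently large $\beta$ with absolute constants, as does (R2). We can then let $\beta\to\infty$ in the conclusions.

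Fix $T\le T_*/2$ with $\gamma(T)\le1$. A \emph{modification at scale} $v\le T$ is a profile $\tilde\gamma$ that equals $\gamma$ on $[v,1]$. Its solution $\tilde\varphi$ is even in $x$, and $|\tilde\varphi_x|\le1$. Since $\tilde\gamma\le C$ on $[0,T_*]$, interior parabolic estimates bound each $x$-derivative of $\tilde\varphi$ on $[0,T]\times\mathbb R$ by a constant. In particular $|\tilde\varphi_x|+|\tilde\varphi_{xxx}|\le C|x|$ there.

\begin{lemma}\label{modif}
Every modification at scale $v$ satisfies
\[
|\mathcal P(\tilde\gamma)-P|\le Cv^5,\qquad|\tilde\varphi_{xx}(0,0)-1|\le Cv^2.
\]
\end{lemma}

For the maximum of $\gamma$ and a constant, the first estimate is in \cite{AL}. Appendix~\ref{appA} contains a proof of the lemma. In what follows
\[
v=\kappa\sqrt t,
\]
where $\kappa>0$ is a small constant.

\section{Interpolating Hamiltonians}\label{interp}

\subsection{First route: many copies}

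Let $W_0,W_1,\dots,W_m$ be independent GOE matrices and put $W^a=\sqrt\rho\,W_0+\sqrt t\,W_a$. Any two of these systems are at bond distance $\epsilon$. For $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^m)$ set
\[
H(\boldsymbol\sigma)=\frac12\sum_a(\sigma^a)^TW^a\sigma^a,\qquad
\Delta(\boldsymbol\sigma)=\big(\sigma^a\cdot\sigma^b/N\big)_{a,b}-I.
\]
For a set $S$ of configurations let $\F(S)=\beta^{-1}\log\sum_Se^{\beta H}$. We write $\F(\Delta)$ when $S=\{\Delta(\boldsymbol\sigma)=\Delta\}$. The norm $\|\cdot\|$ is the Frobenius norm.

In this subsection
\begin{equation}\label{range}
C_0N^{-4/15}\le t\le\tfrac12,\qquad s=N^{-2/15}.
\end{equation}
The constant $C_0$ is chosen after $\kappa$, and is large enough that $\gamma(v/8)\ge4s$.

\begin{proposition}\label{many}
Let $S_m=\{v/4\le\|\Delta\|\le v/2\}$ for $m\ge2$ copies, and let $S'=\{|\Delta_{12}|\ge v/8\}$ for two copies. If $\kappa$ is small enough and \eqref{range} holds, then
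\begin{align}
s^{-1}\log\E e^{s\F(S_m)}&\le mNP-cNt^{5/2}+CmN^{1/3}+Cm^2(t^{-1/2}+\log N),\label{Sm}\\
s^{-1}\log\E e^{s\F(S')}&\le2NP-cNt^{5/2}+CN^{1/3}.\label{S2}
\end{align}
\end{proposition}

\paragraph{The comparison inequality.}
We first recall the cascade formula \cite[Chapter 2]{Pan}. Take a step profile with values $0<\zeta_1<\dots<\zeta_k<\beta$ on consecutive time intervals. Let $r_\alpha$ be the unnormalized weights of the Ruelle cascade with parameters $\zeta_j/\beta$. Give its edges independent marks, and let $X_\alpha$ be a function of the marks on the path to the leaf $\alpha$. Define $\Root[X]=X^{(0)}$ by
\begin{equation}\label{rec}
X^{(k)}=X,\qquad X^{(j-1)}=\zeta_j^{-1}\log\E_j\exp\big(\zeta_jX^{(j)}\big),
\end{equation}
where $\E_j$ averages the $j$th mark. Then $\sum r_\alpha e^{\beta X_\alpha}$ has the law of $e^{\beta\Root[X]}\sum r_\alpha$. Moreover, $\sum r_\alpha$ has finite moments of all positive orders below $\zeta_1/\beta$. When the marks are Gaussian increments with covariance $\Sigma(u)\,du$, the recursion for a profile $\zeta$ solves
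\begin{equation}\label{PDE}
V_u+\tfrac12\tr(\Sigma\nabla^2V)+\tfrac12\zeta(u)\,\nabla V^T\Sigma\nabla V=0.
\end{equation}

We allow the marks to contain discrete labels as well. The labels determine a path $Q_\alpha(u)$ of symmetric $m\times m$ matrices from $0$ to $I+\Delta_\alpha$. On each time interval, the path depends only on labels drawn up to the start of that interval. Put $\rho_{aa}=1$ and $\rho_{ab}=\rho$ for $a\ne b$, and define
\[
\Sigma=(\rho_{ab}Q'_{ab})_{a,b},\qquad
\Theta=\frac12\sum_{a,b}\rho_{ab}Q_{ab}^2,\qquad
\vartheta_\alpha=\frac12\int_0^1\zeta\,d\Theta.
\]
Assume that $\Sigma$ is positive semidefinite and that $\Theta$ is nondecreasing. Given the labels, let $z_i(\alpha)\in\mathbb R^m$, $i\le N$, and $y(\alpha)\in\mathbb R$ be independent Gaussian processes on the tree. Their increments have covariances $\Sigma\,du$ and $N\,d\Theta$, respectively.

On the pairs $(\boldsymbol\sigma,\alpha)$ with $\Delta(\boldsymbol\sigma)=\Delta_\alpha$, compare the processes $H(\boldsymbol\sigma)+y(\alpha)$ and $\sum_{i,a}z_{ia}(\alpha)\sigma^a_i$. If $\alpha$ and $\alpha'$ branch at time $u$, the covariance of the first exceeds that of the second by
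\[
\frac N2\sum_{a,b}\rho_{ab}\big(\sigma^a\cdot\sigma'^b/N-Q_{\alpha,ab}(u)\big)^2\ge0.
\]
The variances agree. For $s<\zeta_1$, the function $x\mapsto(\sum_nc_ne^{\beta x_n})^{s/\beta}$ with $c_n\ge0$ has nonpositive mixed second derivatives. Gaussian interpolation therefore shows that its mean is smaller for the first process.

Take the weights $c_n=r_\alpha e^{-\beta N\vartheta_\alpha}$, drop the spin constraint for the second process, and apply the cascade formula. The term $y(\alpha)-N\vartheta_\alpha$ cancels, interval by interval, in \eqref{rec}. We obtain
\begin{equation}\label{guerra}
s^{-1}\log\E\exp\big(s\Root[\F(\Delta_\alpha)]\big)
\le\Root\Big[\sum_{i,a}\varphi(1,z_{ia}(\alpha))-N\vartheta_\alpha\Big].
\end{equation}
By approximation with step functions, \eqref{guerra} holds for every profile $\zeta\ge2s$ and any finite set of label times. A label drawn at time $u$ is averaged with exponent $\zeta(u)$. The use of a positive floor to control fractional moments follows \cite{TalLD,AL}.

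\begin{proof}[Proof of \eqref{Sm}]
We may assume that $S_m$ is not empty. Take $\zeta=\tilde\gamma=\max(\gamma,2s)$. This is a modification at a scale $O(s)$ not exceeding $v$. Lemma~\ref{modif} gives
\begin{equation}\label{floor}
N\mathcal P(\tilde\gamma)\le NP+CN^{1/3}.
\end{equation}

\emph{The labels.} Let $v_j=2^jv$, and let $K\ge1$ be the largest index with $2v_K\le T$. Fix a small $\delta>0$. In the space of symmetric matrices with zero diagonal, choose a $\delta v$-net of the shell $v/4\le\|\Delta\|\le v/2$, contained in that shell. For $1\le j<K$, choose a $\delta v8^{-j}$-net inside the ball of radius $\delta v8^{1-j}$. Each net can be taken to have at most $e^{Cm^2}$ points.

Successive approximation writes each value $\Delta$ attained on $S_m$ as
\[
\Delta=\Delta^{(0)}+\dots+\Delta^{(K)},\qquad
\|\Delta^{(j)}\|\le\delta v8^{1-j}\quad(1\le j\le K),
\]
with $\Delta^{(j)}$ in the $j$th net for $j<K$. Fix one such sequence for each $\Delta$. At time $v_j$, draw the label $\Delta^{(j)}$ uniformly among the continuations of the earlier labels. The last draw has at most $(N+1)^{m^2}$ outcomes.

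A uniform draw among $n$ outcomes with exponent $\zeta$ loses at most $\zeta^{-1}\log n$ against the maximum. Since $\gamma(v_j)\ge c2^jv$ and $v_K>T/4$, we get
\begin{equation}\label{entropy}
\Root[\F(\Delta_\alpha)]\ge\F(S_m)-Cm^2(v^{-1}+\log N).
\end{equation}
Here we also used $\F(S_m)\le\max_\Delta\F(\Delta)+m^2\log(N+1)$.

\emph{The path.} Put $D(u)=\Delta^{(j)}/v_j$ on $[v_j,2v_j)$ and $D=0$ elsewhere. Let $Q(u)=uI+\int_0^uD$. On the first window $\frac14\le\|D\|\le\frac12$, and on window $j\ge1$ we have $\|D\|\le8\delta16^{-j}$. Thus $\Sigma=I+\rho D$ is positive definite, $\Theta'\ge mu-u/4\ge0$, and
\begin{equation}\label{Dbounds}
\|D\|\le\tfrac12,\qquad\int u\|D(u)\|\,du\le Cv^2,\qquad\int u^2\|D(u)\|\,du\le Cv^3.
\end{equation}
Also $\vartheta_\alpha=\frac m2\int u\tilde\gamma\,du+b_{\Delta_\alpha}$, where
\begin{equation}\label{bD}
b_\Delta=\frac\rho2\int_0^1\tilde\gamma(u)\int_0^u\tr\big(D(u)D(r)\big)\,dr\,du.
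\end{equation}
The first window contributes at least $cv^3$ to $b_\Delta$, and the others contribute $O(\delta v^3)$. We fix $\delta$ so that $b_\Delta\ge cv^3$.

\emph{Reduction to one site.} Given $D$, define a diffusion in $\mathbb R^m$ and a functional of it by
\begin{equation}\label{diff}
dX=\tilde\gamma\,\Sigma M\,du+\Sigma^{1/2}dB,\qquad
Y_\Delta=\frac\rho2\int_0^T\tilde\gamma\,M^TDM\,du,
\end{equation}
where $X(0)=0$ and $M_a=\tilde\varphi_x(u,X_a)$.

Write the recursion on the right of \eqref{guerra}, at time $u$, as
\[
\sum_{i,a}\tilde\varphi(u,x_{ia})-\frac{mN}2\int_0^1r\tilde\gamma(r)\,dr+w(u,x).
\]
Then $w(T,\cdot)=-Nb_\Delta$. Since $D$ has zero diagonal, \eqref{PDE} gives, between label times,
\[
w_u+\sum_i\Big[\frac12\tr(\Sigma\nabla_i^2w)+\tilde\gamma M_i^T\Sigma\nabla_iw
+\frac{\tilde\gamma}2\nabla_iw^T\Sigma\nabla_iw+\frac{\rho\tilde\gamma}2M_i^TDM_i\Big]=0,
\]
with $M_i=(\tilde\varphi_x(u,x_{ia}))_a$. Run $N$ copies of \eqref{diff}, independent given the labels. Because $\tilde\gamma\le1$ on $[0,T]$, It\^o's formula shows that
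\[
\exp\Big(w+\frac\rho2\sum_i\int_0^u\tilde\gamma\,M_i^TDM_i\,dr\Big)
\]
is a submartingale between label times. It is integrable because $w$ is Lipschitz in $x$ and $M$ is bounded. At a label time the submartingale property persists, since $(\E e^{\zeta w})^{1/\zeta}\le\E e^w$ for $\zeta\le1$. Hence the right side of \eqref{guerra} is at most
\begin{equation}\label{onesite}
mN\mathcal P(\tilde\gamma)+N\max_\Delta\big(\log\E e^{Y_\Delta}-b_\Delta\big).
\end{equation}

In Appendix~\ref{appA} we prove that, with $C$ independent of $m$ and $\kappa$,
\begin{equation}\label{key}
\log\E e^{Y_\Delta}\le\rho\,b_\Delta+Cv^5.
\end{equation}
The maximum in \eqref{onesite} is therefore at most $-ctv^3+Cv^5$. For small $\kappa$ this is at most $-c't^{5/2}$. Combining this with \eqref{guerra}, \eqref{floor} and \eqref{entropy} proves \eqref{Sm}.
\end{proof}

\begin{proof}[Proof of \eqref{S2}]
Put $v'=v/8$. By spin reversal it suffices to consider a fixed overlap $q\ge v'$. No labels are needed. Let $\zeta_0=\gamma(v')$ and $\tilde\gamma=\max(\gamma,\zeta_0)$. Following \cite{Tal,Chen}, take
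\[
Q_{11}=Q_{22}=u,\qquad Q_{12}=\min(u,q),\qquad
\zeta(u)=\frac{\tilde\gamma(u)}{1+\rho\mathbf 1_{u<q}}.
\]
Then $\vartheta=\int u\tilde\gamma\,du$. Since $x_1^2+x_2^2+2\rho x_1x_2\le(1+\rho)(x_1^2+x_2^2)$, the function $\varphi(u,x_1)+\varphi(u,x_2)$ is a supersolution of \eqref{PDE} on $[v',1]$.

Let $f(g)=\varphi(v',\sqrt{v'}g)$, and let $g_1,g_2$ be standard Gaussian variables with correlation $\rho$. The profiles are constant on $[0,v')$, so
\[
V(0,0)\le\frac{1+\rho}{\zeta_0}\log\E\exp\frac{\zeta_0(f(g_1)+f(g_2))}{1+\rho},\qquad
\tilde\varphi(0,0)=\frac1{\zeta_0}\log\E e^{\zeta_0f(g_1)}.
\]
We have $|f(g)-f(0)|\le Cvg^2$. Expanding both logarithms to second order therefore leaves errors $O(\zeta_0^2v^3)=O(v^5)$. As $f$ is even, $\Cov(f(g_1),f(g_2))\le\rho^2\Var f$. Also $\Var f\ge\frac12(\E f'')^2\ge cv^2$. Consequently
\[
V(0,0)-2\tilde\varphi(0,0)\le\zeta_0\Big(\frac{1+\rho^2}{1+\rho}-1\Big)\Var f+Cv^5\le-ctv^3+Cv^5.
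\]
By \eqref{guerra} and Lemma~\ref{modif}, for small $\kappa$ each $q$ satisfies the bound $2NP-cNt^{5/2}$. Since $s\le\beta$, summing over $q$ costs at most $s^{-1}\log(N+1)\le CN^{1/3}$.
\end{proof}

\subsection{Second route: a wall in the spectrum}

Define the convex function
\[
\Phi(W_0)=\E\big[\F(\sqrt\rho\,W_0+\sqrt t\,W_1)\,\big|\,W_0\big].
\]
It has mean $\E\F$ and variance $\Gamma(\rho)+\rho/2$. Put $\eta=9t^2$, and let $\nu$ be the GOE law conditioned on $\lambda_{\max}\le2-\eta$.

\begin{proposition}\label{wall}
If $CN^{-1/5}\le t\le c$, then $\E_\nu\Phi\le NP-cNt^{5/2}$.
\end{proposition}

\begin{proof}
We interpolate with the profile $\gamma\mathbf 1_{[v,1]}$. On $[v,1]$ we first replace $\gamma$ by a step profile. All estimates are uniform in this choice, and we pass to the limit when evaluating the endpoint $\theta=0$.

Let $\bar r_\alpha$ be the normalized cascade weights. Let $u_{\alpha\alpha'}\in[v,1]$ be the branching time, and let $z_i(\alpha)$ be independent fields with covariance $u_{\alpha\alpha'}-v$. For $0\le\theta\le\rho$ put
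\[
L(W,h)=\frac1\beta\E_{\bar r,z}\log\sum_{\alpha,\sigma}\bar r_\alpha
\exp\beta\Big(\frac{\sqrt\theta}2\sigma^TW\sigma+h\cdot\sigma+\sqrt{1-\theta}\,z(\alpha)\cdot\sigma\Big).
\]
In this proof and in Appendix~\ref{appB}, $\langle\cdot\rangle$ is the corresponding Gibbs average, averaged over $\bar r$ and $z$.

Take $W\sim\nu$. For $0\le\xi\le tv/2$, let $h$ be independent of $W$, with independent centered Gaussian entries of variance $\tau=(1-\theta)v-\xi$. Define
\[
\psi(\theta,\xi)=\E L-\frac{(1-\theta)N}2\int_v^1u\gamma\,du+\frac N2(1-t)\xi,\qquad
\chi=\frac{\E\langle h\cdot\sigma\rangle}{N\tau}.
\]
Guerra's bound applied to $W_1$, with $W_0$ fixed, gives
\begin{equation}\label{start}
\E_\nu\Phi\le\psi(\rho,0).
\end{equation}

Integration by parts under $\nu$ has a boundary term. The set $\{\lambda_{\max}\le2-\eta\}$ is convex. At almost every boundary point its outward normal is $ee^T$, where $e$ is the top unit eigenvector. Let $\partial_{ij}$ be the derivative in the direction of the matrix with entries $\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. The divergence theorem gives
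\begin{equation}\label{ibp}
\E_\nu[W_{ij}f]=N^{-1}\E_\nu[\partial_{ij}f]-Np\,\E_\partial[e_ie_jf].
\end{equation}
Here $p>0$ depends only on $N$ and $\eta$, and $\E_\partial$ is the normalized Gaussian surface measure on the boundary. Guerra's computation now yields
\begin{align}
\partial_\theta\psi&=-\frac{\beta N}4\E\big\langle(q_{12}-u_{\alpha^1\alpha^2})^2\big\rangle
-\frac{Np}{4\sqrt\theta}\E_\partial\big\langle(e\cdot\sigma)^2\big\rangle\le0,\label{dtheta}\\
\partial_\xi\psi&=\tfrac N2(1-t-\chi).\label{dxi}
\end{align}
In Appendix~\ref{appB} we prove that, for $\rho-t\le\theta\le\rho$,
\begin{equation}\label{push}
\chi\ge1-t\quad\Longrightarrow\quad p\,\E_\partial\big\langle(e\cdot\sigma)^2\big\rangle\ge\tau/1600.
\end{equation}

The function $U(\theta)=\max_\xi\psi(\theta,\xi)$ is nonincreasing, and it is Lipschitz on $[\rho-t,\rho]$. If $\xi=tv/2$ is a maximizer for some $\theta$ in this interval, then $U(\rho)\le\psi(0,tv/2)$. Otherwise $\partial_\xi\psi\le0$ at every maximizer. Then \eqref{dtheta}--\eqref{push} and $\tau\ge tv/2$ give $U'\le-cNtv$ almost everywhere on the interval. In either case
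\begin{equation}\label{dich}
\psi(\rho,0)\le U(\rho)\le\max\big\{\psi(0,tv/2),\,U(0)-cNt^2v\big\},
\end{equation}
with an absolute constant $c$.

At $\theta=0$ the sites decouple. In the limit of step profiles, with $g$ standard Gaussian,
\[
\frac{\psi(0,\xi)}N=\E\varphi\big(v,\sqrt{v-\xi}\,g\big)-\frac12\int_v^1u\gamma\,du+\frac{(1-t)\xi}2.
\]
Lemma~\ref{modif} for $\gamma\mathbf 1_{[v,1]}$ gives $\psi(0,0)\le NP+CNv^5$ and $\E\varphi_{xx}(v,\sqrt v g)\ge1-Cv^2$. Since $\varphi_{xxxx}$ is bounded,
\[
\partial_\xi\psi(0,\xi)\le\tfrac N2(-t+Cv^2+C\xi)\le-Nt/4
\]
for small $\kappa$. Thus \eqref{start} and \eqref{dich} give $\E_\nu\Phi\le NP+CNv^5-cNt^2v$. Taking $\kappa$ small finishes the proof.
\end{proof}

\section{Calculation of chaos and correlations}\label{calc}

\subsection{The upper bounds}

Assume \eqref{range} first. With a small constant $c_1$, take
\[
m=\bigg\lfloor c_1\min\bigg\{N^{2/3}t^{5/2},\ \Big(\frac{Nt^{5/2}}{t^{-1/2}+\log N}\Big)^{1/2}\bigg\}\bigg\rfloor.
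\]
Enlarging $C_0$ ensures that $m\ge2$. For small $c_1$ there is $\Lambda=cNt^{5/2}$ such that the right side of \eqref{Sm} for $k\le m$ copies is at most $kNP-3\Lambda$. The same holds for \eqref{S2} with $k=2$. By Markov's inequality, each of these restricted free energies is at most $kNP-2\Lambda$, except with probability $e^{-s\Lambda}$.

By (R1) and (R3), all $m$ systems satisfy
\[
\F(W^a)\ge NP-CN^{1/3}\ge NP-\Lambda/m,
\]
except with probability $Cme^{-cN^{1/5}}$. When these events hold, each restricted set has Gibbs weight at most $e^{-\Lambda}$.

Draw one configuration from each system. Since $s\Lambda\ge cmN^{1/5}$, we may take a union bound over the $2^m$ subfamilies. With probability at least $1-1/N$, no subfamily of size $k\ge2$ lies in $S_k$ and no pair lies in $S'$.

On this event the full family has $\|\Delta\|\le v/2$. To see this, suppose otherwise and delete copies one at a time, always removing a row of $\Delta$ of least norm. With $k\ge3$ copies left, a deletion multiplies $\|\Delta\|^2$ by at least $1-2/k\ge1/3$. The last pair has $\|\Delta\|<\sqrt2\,v/8<v/4$. Some intermediate family must therefore lie in $S_k$, a contradiction.

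By exchangeability,
\[
\E\langle q_{13}^2\rangle\le\frac{v^2}{4m(m-1)}+\frac1N
\le\frac CN\big(t^{-2}+t^{-3/2}\log N+N^{-1/3}t^{-4}\big).
\]
The last bound extends to $t>1/2$, because $\Gamma'$ is increasing in $\rho$. For $t<C_0N^{-4/15}$ it follows from convexity and (R1):
\[
\Gamma'(\rho)\le\Gamma(1)/t\le CN^{7/15}/t\le C'N^{-1/3}t^{-4}.
\]
Integrating \eqref{G1} now gives, for all $0<t\le1$,
\begin{equation}\label{upper}
\Gamma(1-t)\le C\big(t^{-1}+t^{-1/2}\log N+N^{-1/3}t^{-3}\big).
\end{equation}
This proves Theorem~\ref{main}(a).

\subsection{The lower bound}

Let $CN^{-1/5}\le t\le c$. Proposition~\ref{wall} and (R1) give $\E\Phi-\E_\nu\Phi\ge cNt^{5/2}$. Let $\pi$ be the probability of the event that defines $\nu$. By (R3) and (R4),
\[
\E\Phi-\E_\nu\Phi\le\int_0^\infty\min\big\{1,\,C\pi^{-1}e^{-cy^2/\Var\Phi}\big\}\,dy
\le CNt^3\sqrt{\Var\Phi}.
\]
Hence $\Gamma(\rho)+\rho/2=\Var\Phi\ge c/t$. For small $t$ this proves Theorem~\ref{main}(b).

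\subsection{The two integrands}

In the window of part (c), $\log N\le t^{-1/2}$ and $N^{-1/3}\le Ct^2$. Parts (a) and (b) then give $\Gamma(\rho)\asymp t^{-1}$ and $\Gamma'(\rho)\le Ct^{-2}$. Since $\Gamma'$ is convex and nonnegative,
\[
\Gamma''(\rho)\le(2/t)\,\Gamma'(\rho+t/2)\le Ct^{-3}.
\]

For the reverse inequalities take $k_0=\delta/t$, with a small constant $\delta$. For large $N$ we have $k_0\ge2$, and \eqref{upper} gives
\[
\sum_{k\le k_0}a_k\le4\,\Gamma(1-1/k_0)\le C\sqrt\delta/t.
\]
For small $\delta$ it follows that $\sum_{k>k_0}a_k\rho^k\ge c/t$. Differentiating the series yields $\Gamma'(\rho)\ge ct^{-2}$ and $\Gamma''(\rho)\ge ct^{-3}$. By \eqref{G1} and \eqref{G2}, this proves Theorem~\ref{main}(c).

\section{Conclusion}\label{concl}

For $N^{-1/12}\le\epsilon\le1/\log N$, both integrands of the exact relation are now known up to constants at every positive temperature in the spin glass phase. The overlap and covariance laws extend to ground states. In this window the mean square overlap exceeds the value used in \cite{Asp} by a factor of order $1/\epsilon$.

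The proof suggests a reason for the difference. In \eqref{Sm} an overlap matrix costs free energy of order $N\epsilon^3\|\Delta\|^2$, which is the exponent found in \cite{AspChaos}. But the entropy of that matrix is divided by $\gamma(v)\asymp\epsilon$, rather than by $\beta$.

At positive temperature the law $\Cov(F_0,F_\epsilon)\asymp\epsilon^{-2}$ cannot continue below $\epsilon\asymp N^{-1/6}$, where it reaches the full variance. We expect it to hold down to that scale, but we have not proved this, and we do not claim that the thresholds in Corollary~\ref{decor} are sharp. The lower end of our window comes from the error $N^{1/3}$ in (R1). For fixed $\epsilon$, part (a) is within a factor $C\log N$ of the lower bound $\E\langle q_{13}^2\rangle\ge1/N$.

\appendix

\section{Evaluation of the Parisi equation}\label{appA}

\begin{proof}[Proof of Lemma~\ref{modif}]
Let $dX=b(u,X)\,du+dB$ on $[0,v]$, with $X_0=0$ and $|b(u,x)|\le Cv|x|$. Then $\E X_u^2\le Cv$. Put $M=\varphi_x(u,X)$ and $A=\varphi_{xx}(u,X)$. It\^o's formula gives
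\[
dM=A\,dB+A(b-\gamma M)\,du,\qquad
dA=\varphi_{xxx}\,dB+\big[\varphi_{xxx}(b-\gamma M)-\gamma A^2\big]du.
\]
We have $M_0=0$, $A_0=1$ and $|M|+|\varphi_{xxx}|\le C|X|$. Therefore
\[
\E A_u=1+O(v^2),\qquad\E A_u^2=1+O(v^2),\qquad\E M_u^2=u+O(v^3).
\]
First take $b=\tilde\gamma(\varphi_x+\tilde\varphi_x)/2$. Subtracting the two Parisi equations gives
\[
\mathcal P(\tilde\gamma)-P=\frac12\int_0^v(\tilde\gamma-\gamma)(\E M_u^2-u)\,du=O(v^5).
\]
Next take $b=\tilde\gamma\tilde\varphi_x$. Since $\tilde\varphi=\varphi$ at time $v$,
\[
\tilde\varphi_{xx}(0,0)=\E A_v+\int_0^v\tilde\gamma\,\E\tilde\varphi_{xx}(u,X_u)^2\,du=1+O(v^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{key}]
The drift in \eqref{diff} is Lipschitz in the Euclidean norm, uniformly in $m$. By Gr\"onwall's inequality, $X(u)$ and $M(u)$ are $C\sqrt u$-Lipschitz functions of $B$ in the Cameron--Martin norm for $u\le T$. They are also odd in $B$. Their projections on any unit vector are thus centered, with sub-Gaussian norm at most $C\sqrt u$. Applying this to the rows of a matrix $R$ and using Jensen's inequality gives
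\begin{equation}\label{subg}
\big\|\,|RM(u)|\,\big\|_{\psi_2}\le C\sqrt u\,\|R\|.
\end{equation}

Put $A_a=\tilde\varphi_{xx}(u,X_a)$ and $dZ=\rho\tilde\gamma DM\,du+\Sigma^{1/2}dB$. Then
\[
dM_a=A_a\,dZ_a,\qquad dA_a=\tilde\varphi_{xxx}(u,X_a)\,dZ_a-\tilde\gamma A_a^2\,du.
\]
Fix $v\le r\le T$ and $a\ne b$. On $[0,r]$ the drift of $A_aA_b$ is bounded in absolute value by
\[
Cr\big(1+|(DM)_a|+|(DM)_b|\big)+C|X_aX_b|,
\]
which has mean $O(r)$. The initial value is $1+O(v^2)$ by Lemma~\ref{modif}. Hence $\E[A_aA_b](r)=1+O(r^2)$.

For a symmetric matrix $R$ with zero diagonal, It\^o's formula now gives
\begin{align*}
\E[M^TRM](u)&=\rho\int_0^u\E\Big[\sum_{a,b}R_{ab}D_{ab}A_aA_b
+2\tilde\gamma\sum_aA_a(RM)_a(DM)_a\Big]dr\\
&=\rho\int_0^u\tr(RD(r))\,dr+O\Big(\|R\|\int_0^ur^2\|D(r)\|\,dr\Big).
\end{align*}
We used \eqref{subg} and the fact that $D(r)=0$ for $r<v$. Take $R=D(u)$, multiply by $\rho\tilde\gamma(u)/2$ and integrate. By \eqref{Dbounds} and \eqref{bD},
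\[
\E Y_\Delta=\rho\,b_\Delta+O(v^5).
\]

The Cameron--Martin gradient satisfies $|\nabla Y_\Delta|\le C\int u^{3/2}|D(u)M(u)|\,du$. By \eqref{subg} and \eqref{Dbounds}, its sub-Gaussian norm is at most $Cv^3$. The Maurey--Pisier inequality \cite{Pis} then gives, for small $v$,
\[
\E e^{Y_\Delta-\E Y_\Delta}\le\E\exp\big(\pi^2|\nabla Y_\Delta|^2/8\big)\le e^{Cv^6}.\qedhere
\]
\end{proof}

\section{Evaluation of the boundary term}\label{appB}

We prove \eqref{push}. Throughout, $CN^{-1/5}\le t\le c$ and $tv/2\le\tau\le2tv$.

\paragraph{The resolvent.}
For $x>0$ put $\omega=2-\eta+x$, $G=(\omega-W)^{-1}$, $g=N^{-1}\tr G$ and $\bar g=\E_\nu g$. On the support of $\nu$ we have $0\le G\le1/x$. The Brascamp--Lieb inequality \cite{BL} says that a Gaussian measure multiplied by a log-concave function satisfies the Poincar\'e inequality of that Gaussian measure. Thus
\begin{equation}\label{varg}
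\Var_\nu g\le2N^{-3}\E_\nu\tr G^4\le2N^{-2}x^{-3}\bar g.
\end{equation}
Set $d(x)=\bar g-\omega/2$, a decreasing function of $x$. Apply \eqref{ibp} to $f=G_{ij}$ and sum over $i,j$. This gives
\begin{equation}\label{loop}
d(x)^2+r(x)=\frac px-1+\frac{\omega^2}4,
\end{equation}
where
\[
0\le r(x)=\Var_\nu g+N^{-2}\E_\nu\tr G^2\le2N^{-2}x^{-4}+N^{-1}x^{-2}.
\]

Taking $x=\eta/2$ in \eqref{loop} gives $p\ge\eta^2/5$, and taking $x=1$ gives $p\le4$. So $a=\sqrt p$ satisfies $\eta/3\le a\le2$. Our lower bound on $t$ ensures that $r(a/20)\le a$. Using \eqref{loop} twice more, we find
\[
d(a)^2\le3a,\qquad d(a/20)^2\ge20a-\eta-a\ge16a.
\]
Since $d$ is decreasing, $d(a/20)$ must be positive, and hence at least $4\sqrt a$. At $x=a/20$ we therefore have
\[
\omega-\bar g=\omega/2-d\le1+a/40-4\sqrt a\le1-\sqrt\eta=1-3t.
\]
The function $\omega-\bar g$ is continuous and increases to infinity. The hypothesis of \eqref{push} gives $\sqrt\theta\chi\ge1-3t$. We can thus choose $x$ with
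\begin{equation}\label{choice}
\omega-\bar g=\sqrt\theta\,\chi,\qquad x\ge\sqrt p/20\ge ct^2.
\end{equation}
For this choice $\bar g\le\min(\omega,1/x)\le3$.

\paragraph{Concentration of $h\cdot\sigma$.}
We use the log-concavity argument of \cite{AL}. Represent $L$ by the recursion \eqref{rec}, and put $\zeta_0=0$ and $\zeta_{k+1}=\beta$. Let $\mathcal H(\sigma)$ be the Hamiltonian along one branch of the cascade. Differentiating the recursion with respect to the energy of $\sigma$ shows that the probability of $\sigma$ under $\langle\cdot\rangle$ is
\[
\E_z\exp\Big(\beta\mathcal H(\sigma)-\sum_{j=0}^k(\zeta_{j+1}-\zeta_j)X^{(j)}\Big).
\]
As functions of $W$, $h$ and the increments of $z$, the term $\mathcal H(\sigma)$ is linear and each $X^{(j)}$ is convex. Given $\sigma$, these variables therefore have a Gaussian density multiplied by a log-concave function. The Brascamp--Lieb inequality gives $\Var(h\cdot\sigma\mid\sigma)\le N\tau$.

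The law $\nu$ is invariant under the gauge transformations $W_{ij}\mapsto\sigma_i\sigma_jW_{ij}$. Hence the conditional mean of $h\cdot\sigma$ does not depend on $\sigma$. It follows that $\ell=h\cdot\sigma/(N\tau)$ satisfies
\begin{equation}\label{varl}
\E\big\langle(\ell-\chi)^2\big\rangle\le\frac1{N\tau}.
\end{equation}

\paragraph{An exact identity.}
We have $\partial_{h_j}L=\langle\sigma_j\rangle$ and $\partial_{ij}L=\sqrt\theta\langle\sigma_i\sigma_j\rangle$. Equality of mixed derivatives gives
\[
\partial_{ij}\langle\sigma_j\rangle=\sqrt\theta\,\partial_{h_j}\langle\sigma_i\sigma_j\rangle.
\]
Apply \eqref{ibp} to $f=(Gh)_i\langle\sigma_j\rangle$, use this relation, integrate by parts in $h_j$, and sum over $i,j$. The result is
\begin{align*}
\E\langle h^TGW\sigma\rangle={}&\E\big\langle(g+\sqrt\theta\,\ell)\,h^TG\sigma\big\rangle
+\frac1N\E\big\langle h^TG^2\sigma-\sqrt\theta\,\sigma^TG\sigma\big\rangle\\
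&-\frac{Np}x\E_\partial\big\langle(e\cdot h)(e\cdot\sigma)\big\rangle.
\end{align*}
Since $GW=\omega G-I$, this can be written as
\begin{align*}
N\tau\chi-\frac{Np}x\E_\partial\big\langle(e\cdot h)(e\cdot\sigma)\big\rangle
={}&\E\big\langle(\omega-g-\sqrt\theta\,\ell)\,h^TG\sigma\big\rangle\\
&-\frac1N\E\big\langle h^TG^2\sigma-\sqrt\theta\,\sigma^TG\sigma\big\rangle.
\end{align*}

By \eqref{choice}, the factor $\omega-g-\sqrt\theta\ell$ has mean zero. Its variance is controlled by \eqref{varg} and \eqref{varl}. Also
\[
\E\langle(h^TG\sigma)^2\rangle\le N\tau\,\E_\nu\tr G^2\le3N^2\tau/x.
\]
The right side of the identity is therefore at most, in absolute value,
\[
C\big(\sqrt{N/x}+\sqrt\tau\,x^{-2}+x^{-1}\big)
\le C'N\tau\big(N^{-1/2}t^{-5/2}+N^{-1}t^{-19/4}+N^{-1}t^{-7/2}\big).
\]
This is at most $N\tau/4$ once $tN^{1/5}$ exceeds a large constant, chosen after $\kappa$. Since $\chi\ge3/4$, we obtain
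\[
\E_\partial\big\langle(e\cdot h)(e\cdot\sigma)\big\rangle\ge\frac{x\tau}{2p}.
\]
Finally, $h$ is independent of $W$, so $\E_\partial(e\cdot h)^2=\tau$. The Cauchy--Schwarz inequality and \eqref{choice} give
\[
p\,\E_\partial\big\langle(e\cdot\sigma)^2\big\rangle\ge\frac{x^2\tau}{4p}\ge\frac\tau{1600},
\]
which is \eqref{push}.

\end{document}
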